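# Partial Curvature and Dispersion in Doubly Robust Estimation for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of a deterministic policy with a $d$-dimensional treatment when only a trace $\operatorname{tr}(M\nabla^2 g)$ of the first-stage error Hessian is known to be small. The leading bias of kernel doubly robust estimation is such a trace, but the existing minimax theory requires the whole Hessian to be small. We determine the minimax mean-squared error, up to constants, for every symmetric matrix $M$. A definite trace of size $r$ is as informative as a Hessian of size $r$. For a bounded Hessian and $d\ge3$, a nonsingular indefinite trace is only as informative as a Hessian of size $r^{4/d^2}$, and the risk never falls below order $n^{-4/(d+3)}$. The least favorable errors are focusing waves. An explicit oscillating kernel attains the rate, whereas nonnegative kernels and kernels of fixed shape gain nothing. For several traces, we characterize when they can replace the Hessian, and we obtain the exact rate for almost every system with either few or many traces.

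## 1 Introduction

Suppose that a deterministic policy $\theta$ sets $d$ continuous treatments at once. Its value must be estimated from observations near the prescribed action, and this localization produces a bias driven by curvature. Curvature is a matrix, whereas bias is a number. A first stage might therefore need to learn much less than the whole matrix.

Let $m_P$ be the outcome regression and $f_P$ the conditional treatment density, with references $\bar m$ and $\bar f$ fitted on auxiliary data. Namkoong, Scheinfeld, Xu, and Zheng (2026) analyze the doubly robust estimator that evaluates both references at the realized treatment. They show that its kernel smooths the weighted error
$$g_P=(\bar m-m_P)f_P/\bar f .$$
If the treatment Hessian of $g_P$ has size $r$ and the product error is negligible, they obtain the minimax mean-squared error
$$\mathfrak R_{n,d}(r)=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}. \tag{1.1}$$

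Two notions of curvature appear in that analysis. The radius in (1.1) bounds the operator norm of the Hessian. The leading bias involves only its trace against the second-moment matrix of the kernel. We ask what a bound on such a trace is worth by itself. The bias expansion cannot decide this, because its remainder involves the entire Hessian.

Suppose the Hessian has size at most one and $\operatorname{tr}(M\nabla_a^2g_P)$ has size at most $r\le1$, where $M\neq0$ is symmetric of rank $k$. We prove that the minimax mean-squared error has order
$$n^{-4/(d-q+4)}\vee\mathfrak R_{n,d}(r_*), \tag{1.2}$$
with effective radius $r_*$ and codimension $q$ as follows.

| Matrix $M$ | $r_*$ | $q$ |
|---|---|---|
| semidefinite | $r^{k/d}$ | $k$ |
| indefinite, $k=2$ | $\{r\log^2(e/r)\}^{2/d}$ | $1$ |
| indefinite, $k\ge3$ | $r^{4/(kd)}$ | $1$ |

Higher rank makes a semidefinite trace more informative and an indefinite trace less informative. The reason is dispersion. The equation $\operatorname{tr}(M\nabla^2u)=0$ with indefinite $M$ has solutions that focus at the policy action and decay away from it, faster when $k$ is larger. Such a solution can be cut off where it is already small. The resulting error has a small trace everywhere and is hard to detect, yet it changes the policy value.

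### 1.1 Contributions

(i) *Bias geometry and estimator design.* We construct kernels whose smoothing bias is an exact integral of the controlled traces, plus a small Hessian term. For an indefinite trace, no nonnegative kernel and no kernel of fixed shape improves on the classical rate.

(ii) *Minimax theory for one trace.* We prove (1.2) for every $M$, uniformly in the trace and Hessian radii.

(iii) *Several traces.* A system of traces can replace the Hessian at all radii exactly when it is elliptic. For almost every nonelliptic system of $p$ traces with $d\ge2p^3+p$, the effective radius is $r^{4p/\{d(d-p+1)\}}$. For almost every system with $p\ge d-2\ge7$, it is $r$.

(iv) *Policy learning and pricing.* We give a finite-policy regret bound and compare three summaries of price curvature.

### 1.2 Related work

The estimating function appears in Kallus and Zhou (2018). The bias identity (2.2), the curvature seminorm, and the reference-assisted model are taken from Namkoong et al. (2026), whose rate is the case of equal radii below. Lee et al. (2022) choose a kernel metric from a fitted Hessian to reduce the leading trace. They analyze the leading bias, rather than the minimax risk under a trace bound.

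The closest statistical results concern regression under an approximate differential equation. Doumèche et al. (2024) develop kernel methods for that problem. Doumèche (2026) and the preprint arXiv:2612.37278 give minimax rates for learning the regression function over Sobolev and reproducing-kernel classes. The former already finds different rates for elliptic and hyperbolic equations, and lists other residual norms as open. Our target is a point value, and our residual is bounded uniformly in the treatment. The bias is then governed by $L^1$ norms of Fourier transforms, which is how dispersion enters the exponent. Donoho (1994) reduces Gaussian problems of this kind to a modulus of continuity. The work here lies in evaluating that modulus.

The analytic tools are classical. Our elliptic case is a parametrix argument, although a uniform bound on the Laplacian does not bound the Hessian (de Leeuw and Mirkil, 1964). Lemma A.1 adapts the second dyadic decomposition of Fefferman (1973) and Seeger, Sogge, and Stein (1991). Focusing waves underlie the sharp $L^p$ estimates of Miyachi (1980) and Peral (1980), and the logarithmic case uses a hyperbolic cross (Dũng, Temlyakov, and Ullrich, 2018). To our knowledge, the rates for indefinite traces and systems are new.

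**Organization.** Section 2 constructs the estimator. Section 3 states the bias representation and the risk bounds. Section 4 treats policy learning and pricing. All proofs are in Appendix A.

## 2 Setup and estimator

We observe $n$ independent copies of $(X,A,Y)$ with $A\in\mathbb R^d$. The target is
$$V_P(\theta)=\mathbb E_P[m_P\{\theta(X),X\}],$$
which is the policy value under consistency and unconfoundedness. We condition on the auxiliary data, so the references are fixed.

Let $W=[-h_0,h_0]^d$ with $0<h_0\le1$. For a bounded function $K$ supported in $W$, define
$$\widehat V_K=\mathbb P_n\left[\bar m\{\theta(X),X\}+\frac{K\{A-\theta(X)\}}{\bar f(A\mid X)}\{Y-\bar m(A,X)\}\right]. \tag{2.1}$$
The bandwidth is absorbed into $K$. Integrating over $A$ given $X$ yields
$$\mathbb E_P\widehat V_K-V_P=B_{0,P}+\mathbb E_P\left[g_P\{\theta(X),X\}-\int K(v)g_P\{\theta(X)+v,X\}\,dv\right], \tag{2.2}$$
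where the product error $B_{0,P}$ is the mean of $(\bar m-m_P)(1-f_P/\bar f)$ at $\{\theta(X),X\}$.

### 2.1 Traces and characteristic directions

Fix symmetric matrices $M_1,\dots,M_p$, not all zero, and put
$$L_ju=\operatorname{tr}(M_j\nabla^2u),\qquad Q_j(\xi)=\xi^\top M_j\xi,\qquad Q=(Q_1,\dots,Q_p).$$
Let $k$ be the dimension of the sum of their ranges, and identify that subspace with $\mathbb R^k$. A common rescaling, which affects only constants, ensures $|Q(\xi)|\le|\xi|^2/4$. The characteristic directions are
$$\Sigma=\{\omega\in\mathbb R^k:|\omega|=1,\ Q(\omega)=0\}.$$
Every $L_j$ annihilates functions of $\omega^\top a$ when $\omega\in\Sigma$.

**Definition 2.1 (Types of systems).**

(a) The system is *elliptic on its range* if $\Sigma=\emptyset$. In this case set $q=k$.

(b) It is *transversal* if $\Sigma\ne\emptyset$ and $M_1\omega,\dots,M_p\omega$ are linearly independent for every $\omega\in\Sigma$. In this case set $q=p$. Let $N_\omega$ be the span of these vectors, and write the orthogonal decomposition $\mathbb R^k=\mathbb R\omega\oplus T_\omega\oplus N_\omega$. The dimension of $T_\omega$ is $\kappa=k-q-1$.

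(c) A transversal system is *curved* if, for some $\omega\in\Sigma$, the polynomial $s\mapsto\det(\sum_js_jM_j|_{T_\omega})$ vanishes to order at most $q-1$ at every $s\in\mathbb R^q\setminus\{0\}$. Restrictions are taken as quadratic forms, and an empty determinant equals one.

In cases (a) and (b), define
$$\beta=\frac{k-q+1}{2},\qquad\gamma=\frac q\beta,\qquad
F(\tau)=\begin{cases}\tau^{\gamma\wedge(k/2)},&\gamma\ne k/2,\\ \tau^{k/2}\log^{1+k/2}(e/\tau),&\gamma=k/2,\end{cases} \tag{2.3}$$
for $0<\tau\le1$, with $F(0)=0$.

### 2.2 The kernel

Let $\phi$ be smooth and radially nonincreasing, equal to one on $\{|x|\le1\}$ and zero on $\{|x|\ge2\}$. We use the same letter in every dimension and put $\psi(x)=\phi(x)-\phi(2x)$. Write $\check S$ for the inverse Fourier transform of $S$.

The kernel depends on a frequency cutoff $\lambda\ge1$ and on the ratio $\tau$ of the trace radius to the Hessian radius. Set $\mu_0=1\vee\lambda\sqrt\tau$, and let $\mu$ range over $2\mu_0,4\mu_0,\dots$. For a transversal system, the main part of the kernel on $\mathbb R^k$ is the inverse transform of
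$$S_*(\xi)=\phi(\xi/\mu_0)+\sum_{\mu\le\lambda}\psi(\xi/\mu)\,\phi\!\left\{\frac{Q(\xi)}{\epsilon_\mu\mu^2}\right\}. \tag{2.4}$$
This symbol retains all low frequencies. On the shell of radius $\mu$, it retains only directions within order $\epsilon_\mu$ of $\Sigma$. When $\Sigma=\emptyset$, the sum is omitted. Appendix A.1 specifies the widths $\epsilon_\mu$ and an explicit correction that confines the kernel to $W$.

## 3 Theory

Constants may depend on $d$, the matrices, $h_0$, and the bound $B$ below. They never depend on $n$ or on the radii.

### 3.1 Local regularity

**Assumption 3.1 (Overlap and moments).** Fix a regular conditional law of $Y$ given $(A,X)$, with mean $m_P$. For almost every $x$, on the set $\theta(x)+W$, the functions $m_P(\cdot,x)$ and $f_P(\cdot\mid x)$ are continuous, $f_P$ and $\bar f$ take values in $[B^{-1},B]$, and $g_P(\cdot,x)$ is $C^2$. All these functions are jointly measurable, and
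$$\mathbb E_P[\bar m\{\theta(X),X\}^2]\le B,\qquad\sup_{v\in W}\mathbb E_P\big[\mathbb E_P\{(Y-\bar m(A,X))^2\mid A=\theta(X)+v,X\}\big]\le B.$$

Let $\mathcal P_\theta(R,r,\rho)$ contain the laws satisfying Assumption 3.1 with $|B_{0,P}|\le\rho$ and
$$\sup_{v\in W}\mathbb E_P\|\nabla_a^2g_P\{\theta(X)+v,X\}\|_{\rm op}\le R,\qquad\max_j\sup_{v\in W}\mathbb E_P|L_jg_P\{\theta(X)+v,X\}|\le r. \tag{3.1}$$
Unless stated otherwise, $0<R\le1$ and $0\le r\le R$.

### 3.2 Exact bias and uniform risk

**Theorem 3.2 (Exact bias representation).** *Let the system be transversal or elliptic on its range. For every $\lambda\ge1$ and $0<\tau\le1$, there are a kernel $K$, signed measures $\nu_1,\dots,\nu_p$, and a matrix-valued measure $\nu_0$, all supported in $W$, such that*
$$u(0)-\int Ku=\sum_{j=1}^p\int L_ju\,d\nu_j+\int\operatorname{tr}(\nabla^2u\,d\nu_0)\qquad\text{for all }u\in C^2(W). \tag{3.2}$$
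*With $\|\nu\|$ denoting total variation,*
$$\|\nu_0\|+\tau\sum_{j=1}^p\|\nu_j\|\le C\lambda^{-2},\qquad\|K\|_2^2+\|K\|_\infty\le CN(\lambda), \tag{3.3}$$
*where $N(\lambda)=\lambda^{d-q}+\lambda^dF(\tau)$.*

An ordinary kernel with bandwidth $1/\lambda$ has variance factor $\lambda^d$. Theorem 3.2 achieves the same order of bias with the factor $N(\lambda)$. Balancing the two gives the rate
$$\mathfrak R_n^*(R,r)=\mathfrak R_{n,d-q}(R)\vee\mathfrak R_{n,d}\{R\,F(r/R)^{2/d}\}, \tag{3.4}$$
where $\mathfrak R_{n,0}=n^{-1}$.

**Theorem 3.3 (Uniform upper bound).** *For a system as in Theorem 3.2, there is a kernel depending on $(n,R,r)$ such that*
$$\sup_{P\in\mathcal P_\theta(R,r,\rho)}\mathbb E_P(\widehat V_K-V_P)^2\le C\{\rho^2+\mathfrak R_n^*(R,r)\}.$$

### 3.3 Minimax bounds

We add the trace restrictions to the reference-assisted model of Namkoong et al. (2026). Fix a known continuous function $b$ on $[-1,1]^d$ and take $\theta\equiv0$. Let $\mathcal Q(R,r;b)$ contain the laws
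$$X\equiv0,\qquad A\sim\mathrm{Unif}([-1,1]^d),\qquad Y=b(A)+u(A)+\varepsilon,$$
where $\varepsilon\sim N(0,1)$ is independent of $A$, and $u\in C^2$ satisfies, everywhere on the cube,
$$|u|\le1,\qquad|\nabla u|\le1,\qquad\|\nabla^2u\|_{\rm op}\le R,\qquad\max_j|L_ju|\le r.$$
With $\bar m=b$, $\bar f=2^{-d}$, and $B$ sufficiently large, this model lies in $\mathcal P_\theta(R,r,0)$.

**Theorem 3.4 (Minimax rate under partial curvature).** *Suppose that one of the following holds:*

*(a) $p=1$;*

*(b) the system is transversal or elliptic on its range, and $\gamma>k/2$;*

*(c) the system is curved and $k\ge2q^3+q$.*

*Then, uniformly over $n\ge1$ and the radii,*
$$\inf_{\widetilde V}\sup_{P\in\mathcal Q(R,r;b)}\mathbb E_P(\widetilde V-V_P)^2\asymp\mathfrak R_n^*(R,r),$$
*where the infimum is over all estimators. The rate is attained by (2.1).*

Case (b) includes every system that is elliptic on its range. It also includes transversal systems with $q=k-1\ge2$ or $q=k-2\ge7$. The next result shows how widely the geometric conditions hold.

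**Proposition 3.5 (Single and generic traces).** *A single semidefinite matrix is elliptic on its range, and a single indefinite matrix is curved. For any $p$ and Lebesgue-almost every $(M_1,\dots,M_p)$, we have $k=d$, and the system is either elliptic on its range or curved. It is almost always elliptic when $p\ge d$.*

For one indefinite matrix, $q=1$ and $\gamma=2/k$, which gives (1.2).

**Remark (Why counting frequencies is insufficient).** For an indefinite matrix with $k\ge3$, the set $\{|Q(\xi)|\le\tau\lambda^2\}$ occupies a fraction of order $\tau$ of the ball $\{|\xi|\le\lambda\}$. An effective-dimension calculation would thus suggest $F(\tau)=\tau$. Theorem 3.4 shows that the correct factor is the polynomially larger $\tau^{2/k}$.

### 3.4 Ellipticity and the limits of ordinary kernels

The following results hold for arbitrary systems. Call a system *elliptic* if the forms $\xi^\top M_j\xi$ have no common zero in $\mathbb R^d\setminus\{0\}$. A *fixed kernel* is a bounded function $K$ on $[-1,1]^d$ with integral one, used as $K_h=h^{-d}K(\cdot/h)$ with $h\le h_0$.

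**Theorem 3.6 (When traces replace the Hessian).** *For an elliptic system, there is a fixed kernel such that $h=h_0\wedge(nr^2)^{-1/(d+4)}$ gives risk at most $C\{\rho^2+\mathfrak R_{n,d}(r)\}$ on $\mathcal P_\theta(\infty,r,\rho)$. For a nonelliptic system, the minimax risk on $\mathcal Q(R,0;b)$ is at least $c\,\mathfrak R_{n,1}(R)$.*

In particular, a bound on the Laplacian alone yields (1.1), including its parametric branch.

**Proposition 3.7 (Ordinary kernels).** *Take $\bar m=b$ and $\bar f=2^{-d}$. The worst-case risk of (2.1) on $\mathcal Q(R,0;b)$ is at least $c\,\mathfrak R_{n,d}(R)$ in each of the following cases:*

*(a) the system is nonelliptic and a fixed kernel is used with any bandwidth, where $c$ may depend on that kernel;*

*(b) the span of the $M_j$ contains no nonzero semidefinite matrix, and $K$ is any nonnegative kernel with integral one, possibly depending on $n$.*

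Part (a) applies even when the second-moment matrix of the kernel is one of the $M_j$. Cancelling the leading bias term therefore does not suffice.

## 4 Policy learning and pricing interpretation

### 4.1 A finite-policy regret bound

**Corollary 4.1.** *Let the system be as in Theorem 3.2, and let $\Theta$ be finite with $\ell=\log(2|\Theta|)\le n$. Suppose that, for every $\theta\in\Theta$, we have $P\in\mathcal P_\theta(R,r,\rho)$, and both $|\bar m\{\theta(X),X\}|$ and $|Y-\bar m(A,X)|$ are at most $B$ almost surely. Use the kernel of Theorem 3.3 with $n/\ell$ in place of $n$. Then a maximizer $\widehat\theta$ of $\widehat V_K(\theta)$ satisfies*
$$\mathbb E_P\Big\{\max_{\theta\in\Theta}V_P(\theta)-V_P(\widehat\theta)\Big\}\le C\big\{\rho+\mathfrak R^*_{n/\ell}(R,r)^{1/2}\big\}.$$

### 4.2 Three summaries of price curvature

Let $A$ collect $d\ge3$ prices, let $Y$ be revenue, and take $R=1$. The table gives the minimax risk when one summary of the error curvature is bounded by $r$.

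| Summary | $M$ | Minimax mean-squared error |
|---|---|---|
| total own-price curvature | $I$ | $n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}$ |
| curvature along a storewide price change | $\mathbf 1\mathbf 1^\top$ | $n^{-4/(d+3)}\vee n^{-4/(d+4)}r^{2/(d+4)}$ |
| total cross-price curvature | $\mathbf 1\mathbf 1^\top-I$ | $n^{-4/(d+3)}\vee n^{-4/(d+4)}r^{8/\{d(d+4)\}}$ |

Once total own-price curvature is controlled, errors in cross-price curvature do not affect the rate. Total cross-price curvature is a wave operator, since $\mathbf 1\mathbf 1^\top-I$ has signature $(1,d-1)$. It is more informative than storewide curvature for three products, equally informative for four, and less informative for five or more.

## 5 Conclusion

The value of a small trace depends on the rank of its matrix and on whether that matrix is semidefinite. Elliptic systems recover the full curvature-adaptive rate. Indefinite traces admit focusing errors, and exploiting such traces requires a signed kernel whose shape changes with the radii.

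The classification is complete for one trace. For generic systems outside cases (b) and (c) of Theorem 3.4, we do not claim that the upper bound is sharp. When such a system is curved and $k>2q$, Appendix A.3 gives a lower bound with $\tau^{2q/(k-2q+2)}$ in place of $F(\tau)$. We also treat the matrices and radii as known, and our lower bounds concern models with zero product error.

## A Proofs and supporting calculations

### A.1 Exact bias representation

**Lemma A.1.** *Let the system be transversal and fix $\Psi\in C_c^\infty(\mathbb R^q)$. For $0<\epsilon\le1$, the symbol $S(\xi)=\psi(\xi)\Psi\{Q(\xi)/\epsilon\}$ on $\mathbb R^k$ satisfies*
$$\operatorname{vol}(\operatorname{supp}S)\le C\epsilon^q,\qquad\|\check S\|_1\le C\epsilon^{-\kappa/2}.$$

*Proof.* It suffices to treat small $\epsilon$. By transversality, $\Sigma$ is a compact manifold of dimension $\kappa$, and $\operatorname{dist}(\omega,\Sigma)\le C|Q(\omega)|$ for unit vectors $\omega$. On the support of $S$, the direction $\xi/|\xi|$ is therefore within $C\epsilon$ of $\Sigma$. This proves the volume bound.

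Choose a maximal $\sqrt\epsilon$-separated set in $\Sigma$. It has $O(\epsilon^{-\kappa/2})$ points $\omega$. Take a partition of unity $\{\chi_\omega\}$ on the support of $S$, homogeneous of degree zero, with $\chi_\omega$ supported within angle $C\sqrt\epsilon$ of $\omega$ and $|\partial^\alpha\chi_\omega|\le C_\alpha\epsilon^{-|\alpha|/2}$ for $|\xi|\asymp1$.

For one such $\omega$, write $\xi=t\omega+\sqrt\epsilon\,y+\epsilon z$ with $y\in T_\omega$ and $z\in N_\omega$. Then
$$Q_j(\xi)/\epsilon=2t\,\omega^\top M_jz+Q_j(y+\sqrt\epsilon z),\qquad\chi_\omega(\xi)=\chi_\omega\{\omega+\sqrt\epsilon\,(y+\sqrt\epsilon z)/t\}.$$
On the support of $\chi_\omega S$ we have $t\asymp1$ and $|y+\sqrt\epsilon z|\le C$. The first identity and transversality then give $|z|\le C$. Thus, as a function of $(t,y,z)$, the symbol $\chi_\omega S$ has uniformly bounded support and uniformly bounded derivatives of each order.

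The $L^1$ norm of an inverse Fourier transform is unchanged by an invertible linear substitution in the symbol. Each piece therefore contributes $O(1)$, and summing over $\omega$ completes the proof. ∎

*Proof of Theorem 3.2.* We first work in $\mathbb R^k$. Put $\zeta(x)=\phi(4x/h_0)$. We decompose $1=\phi(\xi/\mu_0)+\sum_\mu\psi(\xi/\mu)$ into the retained symbol $S_*$ and pieces that can be divided by quadratic forms. All symbols below are real and even.

*Step 1: division.* Suppose $S=\sum_jQ_jS_j$ with $S_j\in C_c^\infty$. Then $\check S=-\sum_jL_j\check S_j$, and integration by parts gives
$$\int\zeta\check S\,u=\int E_Su-\sum_j\int\zeta\check S_j\,L_ju,\qquad E_S=\sum_j\{2\nabla\zeta^\top M_j\nabla\check S_j+\check S_jL_j\zeta\}. \tag{A.1}$$
Since $\zeta$ is constant near the origin, $|E_S(x)|\le C|x|^k\sum_j(|\check S_j|+|\nabla\check S_j|)$. Suppose the $S_j$ are supported in a set of volume $\mathsf v$, and all derivatives of order $k$ of $S_j$ and $\xi S_j$ are $O(\delta^{-k-1})$. Plancherel's theorem and Fourier inversion then give
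$$\|E_S\|_2\le C\delta^{-k-1}\mathsf v^{1/2},\qquad\|E_S\|_\infty\le C\delta^{-k-1}\mathsf v. \tag{A.2}$$

*Step 2: whole shells.* If $\Sigma=\emptyset$, divide every shell $S=\psi(\xi/\mu)$ using $S_j=Q_jS/|Q|^2$. By scaling, $\|\check S_j\|_1\le C\mu^{-2}$. Also (A.2) holds with $\delta=\mu$ and $\mathsf v\le C\mu^k$, so both norms of $E_S$ are $O(\mu^{-1})$. Summing over shells,
$$\sum_{S,j}\|\check S_j\|_1\le C\mu_0^{-2}\le\frac{C}{\tau\lambda^2},\qquad\sum_S(\|E_S\|_2+\|E_S\|_\infty)\le C.$$
In the transversal case, treat the shells $\mu>\lambda$ in the same way, with $|\xi|^2$ and the Laplacian in place of $Q$ and the $L_j$. These shells contribute total mass $O(\lambda^{-2})$ to $\nu_0$.

*Step 3: the remaining shells.* Assume transversality and let $\mu\le\lambda$. Put $\eta=|k-2\gamma|/(2\gamma)$ and
$$w_\mu=\begin{cases}(\mu/\lambda)^\eta,&\gamma<k/2,\\ 1/\log(e/\tau),&\gamma=k/2,\\ (\lambda\sqrt\tau/\mu)^\eta,&\gamma>k/2.\end{cases}$$
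Since $\lambda\sqrt\tau<\mu\le\lambda$, we have $\sum_\mu w_\mu\le C$ in every case. Let $\epsilon_\mu$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least
$$1\wedge\max\left\{\frac1\mu,\ \Big(\frac{\tau\lambda^2}{w_\mu\mu^2}\Big)^{1/\beta}\right\}. \tag{A.3}$$

By telescoping, the part of $\psi(\xi/\mu)$ not retained in (2.4) is the sum, over dyadic $\epsilon\in(\epsilon_\mu,1]$, of
$$S(\xi)=\psi(\xi/\mu)\,\psi\{Q(\xi)/(\epsilon\mu^2)\}.$$
With $\psi_j(y)=y_j\psi(y)/|y|^2$, divide this piece using
$$S_j(\xi)=(\epsilon\mu^2)^{-1}\psi(\xi/\mu)\,\psi_j\{Q(\xi)/(\epsilon\mu^2)\}.$$
Since $\beta=1+\kappa/2$, Lemma A.1 gives $\|\check S_j\|_1\le C\mu^{-2}\epsilon^{-\beta}$. There are no pieces when $\epsilon_\mu=1$. Hence, by (A.3),
$$\sum_{\mu,\epsilon,j}\|\check S_j\|_1\le C\sum_{\mu:\,\epsilon_\mu<1}\mu^{-2}\epsilon_\mu^{-\beta}\le\frac{C}{\tau\lambda^2}\sum_\mu w_\mu\le\frac{C}{\tau\lambda^2}.$$

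For each piece, (A.2) holds with $\delta=\epsilon\mu\ge1$ and $\mathsf v\le C\mu^{k-q}\delta^q$. Thus $\|E_S\|_2\le C\mu^{(k-q)/2}\delta^{-1}$ and $\|E_S\|_\infty\le C\mu^{k-q}\delta^{-1}$. Because $q<k$, summing the geometric series gives
$$\sum_S\|E_S\|_2\le C\lambda^{(k-q)/2},\qquad\sum_S\|E_S\|_\infty\le C\lambda^{k-q}.$$

*Step 4: assembly.* In the transversal case, Lemma A.1 and (A.3) bound the volume of the support of $S_*$ by a constant times
$$\mu_0^k+\sum_{\mu\le\lambda}\mu^k\epsilon_\mu^q\le\mu_0^k+C\lambda^{k-q}+C(\tau\lambda^2)^\gamma\sum_{\mu\le\lambda}\mu^{k-2\gamma}w_\mu^{-\gamma}.$$
We bound the last term in three cases.

- If $\gamma<k/2$, the series increases geometrically, and the term is $O(\lambda^k\tau^\gamma)$.
- If $\gamma>k/2$, the series decreases geometrically, and the term is $O(\lambda^k\tau^{k/2})$.
- If $\gamma=k/2$, there are $O\{\log(e/\tau)\}$ equal summands, and the term is $O\{\lambda^k\tau^{k/2}\log^{1+k/2}(e/\tau)\}$.

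Also $\mu_0^k\le1+\lambda^kF(\tau)$. The volume is therefore at most $C\{\lambda^{k-q}+\lambda^kF(\tau)\}$, and this holds when $\Sigma=\emptyset$ as well. Since $0\le S_*\le1$, the same bound applies to $\|\check S_*\|_2^2+\|\check S_*\|_\infty$.

Define
$$K=\zeta\check S_*+\sum_SE_S,$$
where the sum runs over all divided pieces. The symbols up to a large shell $\mu$ sum to $\phi(\xi/\mu)$, whose inverse transforms form an approximate identity. Sum (A.1) over the pieces, add $\int\zeta\check S_*u$, and let $\mu\to\infty$. All series converge absolutely by the preceding bounds. This proves (3.2) and (3.3) in dimension $k$.

*Step 5: the common null space.* If $k<d$, write $a=(x,x')\in\mathbb R^k\times\mathbb R^{d-k}$. Let $K'$ be the uniform density on the ball $\{|x'|\le h_0/(2\lambda)\}$. By symmetry and the integral Taylor formula, $u(0,0)-\int K'(x')u(0,x')\,dx'$ is an integral of $\nabla^2u$ against a measure of mass $O(\lambda^{-2})$. Apply the $k$-dimensional identity to $u(\cdot,x')$ and integrate against $K'$. The kernel $K(x)K'(x')$ has the required properties, because $\|K'\|_1=1$ and $\|K'\|_2^2=\|K'\|_\infty\le C\lambda^{d-k}$. ∎

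### A.2 Uniform risk and regret

*Proof of Theorem 3.3.* Put $\tau=r/R$ and
$$\lambda_n=1\vee\min\big[(nR^2)^{1/(d-q+4)},\ \{nR^2/F(\tau)\}^{1/(d+4)}\big].$$
If the minimum is at least one, then $nR^2\lambda_n^{-4}=\lambda_n^{d-q}\vee\lambda_n^dF(\tau)$. Otherwise $\lambda_n=1$ and $nR^2\le N(1)\le C$. Direct substitution in either case gives
$$R^2\lambda_n^{-4}\le N(\lambda_n)/n\asymp n^{-1}\vee R^2\lambda_n^{-4}\asymp\mathfrak R_n^*(R,r). \tag{A.4}$$

Use the kernel of Theorem 3.2 with $\lambda=\lambda_n$. If $r=0$, construct it with any $\tau'\in(0,1]$ such that $\lambda_n^dF(\tau')\le1$. Apply (3.2) to $u=g_P\{\theta(X)+\cdot,X\}$. The measures do not depend on $X$, so Fubini's theorem, (2.2), and (3.1) bound the absolute bias by
$$\rho+r\sum_{j=1}^p\|\nu_j\|+CR\|\nu_0\|\le\rho+CR\lambda_n^{-2}.$$
Assumption 3.1 bounds the variance by $C(1+\|K\|_2^2)/n\le CN(\lambda_n)/n$. The result follows from (A.4). ∎

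*Proof of Corollary 4.1.* Put $\lambda=\lambda_{n/\ell}$ and $N=N(\lambda)$. By (3.3), each summand in (2.1) has variance and absolute value at most $CN$. Bernstein's inequality and an integrated union bound give
$$\mathbb E_P\max_{\theta\in\Theta}|\widehat V_K(\theta)-V_P(\theta)|\le\rho+C\{R\lambda^{-2}+\sqrt{N\ell/n}+N\ell/n\}.$$
By (A.4), $R^2\lambda^{-4}\le N\ell/n\asymp\mathfrak R^*_{n/\ell}(R,r)\le C$. Regret is at most twice the maximal error. ∎

### A.3 Minimax lower bounds

We use a standard integration-by-parts estimate; compare Alazard, Burq, and Zuily (2017).

**Lemma A.2.** *Let $\varphi$ be real and smooth on a ball in $\mathbb R^\kappa$, with bounded derivatives of each order at least two. Let $s\ge1$, and let $H$ be smooth and compactly supported in the ball, with $|\partial^\alpha H|\le C_\alpha s^{|\alpha|/2}$ for all $\alpha$. Then*
$$\Big|\int e^{is\varphi}H\,dy\Big|\le C\int_{\operatorname{supp}H}(1+\sqrt s\,|\nabla\varphi|)^{-\kappa-1}\,dy.$$

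*Proof.* Substitute $y=y'/\sqrt s$. The phase now has gradient $w=\sqrt s\,\nabla\varphi$. The amplitude, its derivatives, and all derivatives of $w$ of positive order are bounded. The operator $(1+|w|^2)^{-1}(1-iw^\top\nabla)$ fixes the exponential. Its coefficients and their derivatives are $O\{(1+|w|)^{-1}\}$. Integrate by parts $\kappa+1$ times. ∎

The next lemma constructs the least favorable errors. With several traces, the wave decays more slowly along caustics, where its phase has a singular Hessian. The cutoff must extend farther in those directions.

**Lemma A.3 (Truncated focusing waves).** *Let the system be curved. Suppose either that $q=1$ and $k\ge3$, or that $q\ge2$ and $k\ge2q^3+q$. For every $T\ge1$, there is a smooth function $U$ on $\mathbb R^k$ with*
$$U(0)=1,\qquad\max_{0\le i\le2}\|\nabla^iU\|_\infty\le C,\qquad\max_j\|L_jU\|_\infty\le CT^{-\beta},\qquad\|U\|_2^2\le CT^q.$$

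*Proof. Step 1: geometry.* Take $\omega$ as in Definition 2.1(c), and write $x=(x_0,x_1,z)\in\mathbb R\omega\oplus T_\omega\oplus N_\omega$. The implicit function theorem gives a smooth semialgebraic map $\Gamma$, defined near a small closed ball $\mathcal B\subset T_\omega$ centered at zero, such that
$$Q\{(1,y,\Gamma(y))\}=0,\qquad\Gamma(0)=0,\qquad\nabla\Gamma(0)=0.$$
Differentiating twice shows that $\nabla^2(z^\top\Gamma)(0)=-\sum_js_jM_j|_{T_\omega}$ when $z=\sum_js_jM_j\omega$.

For unit $e\in N_\omega$, let $D(y,e)$ be $\det\nabla^2(e^\top\Gamma)(y)$, divided by a fixed constant so that $|D|\le1$. After shrinking $\mathcal B$, three facts hold uniformly in $e$ and in $\xi_1\in T_\omega$.

First, a determinant vanishes to order at least the corank of its matrix. Hence $\nabla^2(e^\top\Gamma)(0)$ has at least $\kappa-q+1$ nonzero eigenvalues. By compactness, the $\kappa-q+1$ largest in absolute value are bounded away from zero. Let $E$ be the span of their eigenvectors. The projection of $\nabla(e^\top\Gamma)$ onto $E$ is uniformly bi-Lipschitz on each slice of $\mathcal B$ parallel to $E$. Integrating over slices gives
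$$\int_{\mathcal B}\{1+\sqrt s\,|\xi_1+\nabla(e^\top\Gamma)|\}^{-\kappa-1}dy\le Cs^{-(\kappa-q+1)/2}. \tag{A.5}$$

Second, the fibers of a semialgebraic family have uniformly boundedly many connected components (Bochnak, Coste, and Roy, 1998, Section 9.3). The map $y\mapsto\nabla(e^\top\Gamma)(y)$ therefore has uniformly bounded multiplicity on $\{D\ne0\}$, where it is locally injective. The area formula gives
$$\int_{\{y\in\mathcal B:\,|D(y,e)|\ge\vartheta\}}\{1+\sqrt s\,|\xi_1+\nabla(e^\top\Gamma)|\}^{-\kappa-1}dy\le C\vartheta^{-1}s^{-\kappa/2}. \tag{A.6}$$

Third, suppose $q\ge2$. Cover $\{1\le|z|\le2\}$ by finitely many balls, on each of which some directional $z$-derivative of $\det\nabla^2(z^\top\Gamma)(y)$, of order at most $q-1$, is bounded away from zero for all $y\in\mathcal B$. Such a cover exists because the system is curved. If $|f^{(l)}|\ge1$ on an interval and $l\ge1$, then $\{|f|\le\vartheta\}$ has length at most $C_l\vartheta^{1/l}$ (Carbery, Christ, and Wright, 1999). Fubini's theorem and homogeneity in $z$ now give
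$$\operatorname{area}\{e:|D(y,e)|\le2\vartheta\}\le C\vartheta^{1/(q-1)},\qquad y\in\mathcal B,\quad0<\vartheta\le1. \tag{A.7}$$

*Step 2: construction.* Let $\chi\ge0$ be smooth and compactly supported in the interior of $[1,2]\times\mathcal B$, with integral one. Define
$$U(x)=\operatorname{Re}\iint e^{it\{x_0+x_1^\top y+z^\top\Gamma(y)\}}\chi(t,y)\,\Phi(y,z)\,dt\,dy. \tag{A.8}$$
Write $z=se$ with $s=|z|$, and define $T_1\ge T$ and $\vartheta$ by
$$T_1^{\beta-(q-1)/2}=T^\beta,\qquad\vartheta=(T/s)^{q^2}.$$
Take $\Phi=\Phi_1\Phi_2$, where $\Phi_1=\phi(z/T_1)$ and
$$\Phi_2=\begin{cases}1,&q=1,\\ \phi\{D(y,e)/\vartheta\},&q\ge2.\end{cases}$$
For $s\le T$ we have $\Phi=1$. Thus $\Phi$ is smooth and $U(0)=1$.

For $q\ge2$, the dimension condition gives $\beta\ge q^3$. Hence $\beta\ge2q^2$ and $\beta\ge q^2(q-1)$. On $T\le s\le2T_1$, we have $T/s\ge cs^{-(q-1)/(2\beta)}$, and therefore $cs^{-1/2}\le\vartheta\le1$. The chain rule gives, on this range,
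$$|\partial_y^\alpha\partial_z^{\alpha'}\Phi_2|\le C\vartheta^{-|\alpha|}(s\vartheta)^{-|\alpha'|}\le Cs^{|\alpha|/2}(s\vartheta)^{-|\alpha'|}. \tag{A.9}$$
Since $s\vartheta\ge c$, the $z$-derivatives of $\Phi$ are bounded. This is immediate for $q=1$ as well. The bounds on $\nabla^iU$ follow.

*Step 3: traces.* Each frequency $\xi=t(1,y,\Gamma(y))$ satisfies $Q(\xi)=0$, so
$$L_j(e^{i\xi^\top x}\Phi)=e^{i\xi^\top x}\{2i\xi^\top M_j\nabla_x\Phi+L_j\Phi\}.$$
This vanishes unless $T\le s\le2T_1$. For fixed $t$, apply Lemma A.2 with $\varphi(y)=t\{x_1^\top y/s+e^\top\Gamma(y)\}$. Its derivatives of order at least two do not depend on $x_1$.

Terms in which a derivative falls on $\Phi_2$ are supported in $\{|D|\ge\vartheta\}$. By (A.9), they satisfy the amplitude condition of Lemma A.2 after a factor $(s\vartheta)^{-1}$ is removed. By (A.6), their contribution is at most
$$C(s\vartheta)^{-1}\vartheta^{-1}s^{-\kappa/2}=Cs^{-\beta}\vartheta^{-2}=CT^{-\beta}(T/s)^{\beta-2q^2}\le CT^{-\beta}.$$
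In the other terms, all derivatives fall on $\Phi_1$. These have $s\asymp T_1$ and satisfy the amplitude condition after a factor $T_1^{-1}$ is removed. By (A.5), their contribution is at most
$$CT_1^{-1-(\kappa-q+1)/2}=CT_1^{-\beta+(q-1)/2}=CT^{-\beta}.$$

*Step 4: energy.* The map $(t,y)\mapsto(t,ty)$ is injective, with Jacobian bounded above and below. Plancherel's theorem in $(x_0,x_1)$ gives
$$\int U(x_0,x_1,z)^2\,dx_0\,dx_1\le C\int_{\mathcal B}\Phi(y,z)^2\,dy. \tag{A.10}$$
For $q=1$, integration in $z$ yields $CT$. For $q\ge2$, (A.7) yields
$$\|U\|_2^2\le CT^q+C\int_T^\infty s^{q-1}(T/s)^{q^2/(q-1)}\,ds\le CT^q,$$
because $q^2/(q-1)>q$. ∎

*Proof of Theorem 3.4.* Proposition 3.5 and Theorem 3.3 give the upper bound. For the lower bound, let $\lambda\ge1$ and $\tau=r/R$. We construct a smooth function $u$ on $\mathbb R^d$ with
$$u(0)=1,\qquad\|\nabla^iu\|_\infty\le C\lambda^i\ \ (0\le i\le2),\qquad\|L_ju\|_\infty\le C\tau\lambda^2,\qquad\int_{|a|\le\sqrt d}u^2\le\frac{C}{N(\lambda)}. \tag{A.11}$$

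Multiplication by $\phi(\lambda x')$ in the common null directions preserves the first three properties and supplies a factor $\lambda^{-(d-k)}$ in the integral. We may therefore work in $\mathbb R^k$. It suffices to give one function whose integral is at most $C\lambda^{-(k-q)}$ and, when $\tau>0$, another whose integral is at most $C/\{\lambda^kF(\tau)\}$. We then use the one with the smaller bound.

*The first function.* If $\Sigma=\emptyset$, take $u=1$. Otherwise take (A.8) with $\Phi\equiv1$, which requires only transversality, and put $u(x)=U(\lambda x)$. Then $L_ju=0$. By (A.10), the integral of $u^2$ over a fixed ball is $O(\lambda^{-(k-q)})$.

*The second function when $\gamma>k/2$.* Take $u(x)=\phi(\lambda\sqrt\tau\,x)$.

*The second function when $\gamma<k/2$.* Under the hypotheses of the theorem, Lemma A.3 applies. Take $T=\tau^{-1/\beta}$ and $u(x)=U(\lambda x)$. Then $\|L_ju\|_\infty\le C\tau\lambda^2$ and $\|u\|_2^2\le C\lambda^{-k}\tau^{-\gamma}$.

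*The second function when $\gamma=k/2$.* Under the hypotheses, this case occurs only for one indefinite matrix of rank two. After a fixed linear change of coordinates, $L_1=\partial_1\partial_2$. Put $J=\lceil\frac14\log(e/\tau)\rceil$ and $\mu^2=J\tau\lambda^2$, and define
$$u(x)=\frac1J\sum_{i=1}^J\phi(4^i\mu x_1)\,\phi(4^{-i}\mu x_2).$$
Since $16^JJ\tau\le C$, we have $4^J\mu\le C\lambda$, which gives the derivative bounds. The mixed derivatives of the summands have disjoint supports, so $\|L_1u\|_\infty\le C\mu^2/J=C\tau\lambda^2$. Summands $i$ and $i'$ have inner product at most $C\mu^{-2}4^{-|i-i'|}$. Hence $\|u\|_2^2\le C/(J\mu^2)=C/(J^2\tau\lambda^2)$. This completes (A.11).

Now take $\lambda=\lambda_n$ and compare the errors $0$ and $c_0R\lambda_n^{-2}u$. For a sufficiently small constant $c_0$, both define laws in $\mathcal Q(R,r;b)$. By (A.4), their $n$-sample Kullback–Leibler divergence is at most
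$$Cc_0^2\,nR^2\lambda_n^{-4}/N(\lambda_n)\le Cc_0^2\le1.$$
When two laws have divergence at most one, the minimax mean-squared error is at least an absolute constant times the squared difference of their targets (Tsybakov, 2009, Theorem 2.2). This gives the lower bound $cR^2\lambda_n^{-4}$. Comparing the constant errors $0$ and $n^{-1/2}$ gives $c/n$. By (A.4), the larger bound has order $\mathfrak R_n^*(R,r)$. ∎

For any curved system with $k>2q$, one may instead take $\Phi=\Phi_1$ in (A.8), with arbitrary $T_1\ge1$. Then (A.5) and (A.10) give $\|L_jU\|_\infty\le CT_1^{-(k-2q+2)/2}$ and $\|U\|_2^2\le CT_1^q$. The same two-point argument proves the weaker lower bound stated in Section 5.

### A.4 Single and generic traces

*Proof of Proposition 3.5.* A symmetric matrix $M$ is invertible on its range. If it is semidefinite, $\Sigma$ is empty. If it is indefinite, $\Sigma$ is nonempty and $M\omega\ne0$ for $\omega\in\Sigma$. A vector $y$ in the radical of the form on $(M\omega)^\perp$ satisfies $My\in\mathbb RM\omega$, so that radical is $\mathbb R\omega$. The form is therefore nondegenerate on $T_\omega$, and the system is curved.

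For the generic statement, $M_1$ is almost always invertible, so $k=d$. The map $(M_1,\dots,M_p,\omega)\mapsto Q(\omega)$, with $|\omega|=1$, is a submersion. Let $\mathcal I$ be its zero manifold. By the parametric transversality theorem, for almost every tuple the vectors $M_j\omega$ are independent at all $\omega\in\Sigma$. They lie in $\omega^\perp$, so $\Sigma$ is empty when $p\ge d$.

Suppose $p<d$. Curvedness is automatic if $\kappa=0$, so let $\kappa\ge1$. Consider tuples of complex symmetric $\kappa\times\kappa$ matrices $(H_1,\dots,H_p)$ for which $\det\sum_js_jH_j$ vanishes to order at least $p$ at some $s\in\mathbb C^p\setminus\{0\}$. By projective elimination, they form an algebraic set. This set omits the tuple
$$H_j=\operatorname{diag}(1^{j-1},2^{j-1},\dots,\kappa^{j-1}),$$
because at most $p-1$ of the linear forms $\sum_ji^{j-1}s_j$ vanish at any $s\ne0$. Its real points therefore form a null set.

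Given $\omega$ and the vectors $M_j\omega$, the restrictions $M_j|_{T_\omega}$ are unconstrained coordinates. Hence the condition in Definition 2.1(c) holds at almost every transversal point of $\mathcal I$. At transversal points, the projection from $\mathcal I$ to the tuple of matrices is a submersion. By Fubini's theorem, for almost every tuple the condition holds at almost every $\omega\in\Sigma$. ∎

### A.5 Ellipticity and ordinary kernels

*Proof of Theorem 3.6.* For an elliptic system, $k=d$ and $\Sigma=\emptyset$, so the construction in Appendix A.1 has $\nu_0=0$. Carry it out with $\lambda=\tau=1$ on the window $[-1,1]^d$. The resulting kernel is bounded, and applying (3.2) to constants shows that it has integral one. Applying (3.2) to $u(h\,\cdot)$ bounds the smoothing bias of $K_h$ by $Crh^2$. The variance is at most $C/(nh^d)$, and the stated bandwidth gives the first claim.

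For a nonelliptic system, let $\xi\in\mathbb R^d$ be a unit common zero. The function $u(a)=\phi(\lambda\xi^\top a)$ satisfies $L_ju=0$, and the integral of $u^2$ over the cube is at most $C/\lambda$. The two-point argument of Appendix A.3, with $\lambda=1\vee(nR^2)^{1/5}$, gives the second claim. ∎

*Proof of Proposition 3.7.* In both parts, the Gaussian noise alone gives variance at least $n^{-1}$ times the squared $L^2$ norm of the kernel used.

For (a), take a unit common zero $\xi$. By the Riemann–Lebesgue lemma, there is $t\ge1$ with $\int K(v)\cos(t\xi^\top v)\,dv\le1/2$. The error $u(a)=R(h/t)^2\cos(t\xi^\top a/h)$ is admissible with $r=0$, and it produces absolute bias at least $Rh^2/(2t^2)$. The variance is at least $c/(nh^d)$.

For (b), separate the span of the $M_j$ from the compact convex set of positive semidefinite matrices with unit trace. This gives a positive definite matrix $H$ with $\operatorname{tr}(M_jH)=0$ for all $j$. For small $c_0$, the error $u(a)=c_0Ra^\top Ha$ is admissible with $r=0$. With $h^2=\int|a|^2K(a)\,da\le d$, its absolute bias is at least $cRh^2$. By Markov's inequality, $K$ has mass at least $3/4$ on $\{|a|\le2h\}$. Cauchy–Schwarz then gives $\|K\|_2^2\ge ch^{-d}$.

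In both cases the risk is at least $c\{R^2h^4+(nh^d)^{-1}\}$ for some $h\le\sqrt d$. This is at least $c\,\mathfrak R_{n,d}(R)$. ∎
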